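# A Square-Root Law for Low-Rank Decomposition in Communication-Efficient Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank decomposition makes a round of federated learning (FL) cheaper, but it can increase the number of rounds. We determine this trade-off, up to logarithmic factors, for smooth strongly convex losses with one gradient evaluation per round. Suppose that the optimal update of an $m\times n$ weight matrix, $m\ge n$, has rank $k$, and that the condition number $\kappa$ is at most about $n^2$. With messages of rank $r$, the optimal number of rounds is

$$\tilde\Theta\Big(\sqrt\kappa\,\big(1+r^\star/r\big)\Big),\qquad r^\star=\min\{k\sqrt\kappa,\ \sqrt{nk}\}.$$

On ill-conditioned problems, the rank needed to match uncompressed training is therefore the geometric mean of $k$ and $n$. An update that is $n/k$ times cheaper to store is only $\sqrt{n/k}$ times cheaper to learn. The upper bound comes from a new algorithm that uses low-rank messages in both directions, aggregates exactly, and tolerates arbitrary data heterogeneity. It improves on the better of accelerated and Frank–Wolfe methods by a factor of up to $\sqrt{n/k}$. The lower bound holds for every polynomial decomposition with the same number of parameters, including Kronecker, Hadamard and tensor formats.

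## 1 Introduction

In FL, a server trains a model on data held by many clients (McMahan et al., 2017). The communication cost is the size of a message times the number of rounds. Compression helps only when it reduces the first factor by more than it increases the second.

Low-rank decomposition is a widely used way to shrink messages (Yao et al., 2021; Hyeon-Woo et al., 2022). Li et al. (2025) proposed three refinements. Model Update Decomposition (MUD) factorizes updates instead of weights. Block-wise Kronecker Decomposition (BKD) obtains updates of higher rank from the same number of parameters. Aggregation-Aware Decomposition (AAD) writes an update as $U\tilde V^\top+\tilde UV^\top$ with frozen $\tilde U,\tilde V$, so that averaging is exact.

Their analysis does not determine what compression costs in rounds. It leaves out BKD and AAD. It also uses an inequality $\|GV\|_F^2+\|G^\top U\|_F^2\ge\psi^2\|G\|_F^2$ (their Lemma 1), which cannot hold for all gradients $G$ when $r<n$. We study the cost in the setting that motivates these methods, where the update to be learned has low rank $k$. We ask three questions.

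*First, which rank is enough?* It is natural to expect that rank $k$ suffices. We show that the round count of uncompressed accelerated training is retained, up to logarithms, precisely when $r$ reaches $r^\star=\min\{k\sqrt\kappa,\sqrt{nk}\}$.

*Second, how can this rank be attained?* Random factors permit acceleration but ignore the structure of the solution. Greedy factors use the structure, but their known rates are not accelerated. We combine the two through a **head–tail decomposition** of the gradient. A **rational spectral filter** then removes the sampling noise while keeping every broadcast low-rank.

*Third, can another decomposition do better?* In the worst case it cannot. We prove a lower bound that depends on a decomposition only through its number of parameters and the logarithm of its degree. The rank of the recovered matrix plays no role.

| Method | Rounds with rank-$r$ messages, up to logarithms |
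|---|---|
| Accelerated full-gradient or random-block descent (Nesterov, 1983; 2012) | $n\sqrt\kappa/r$ |
| Greedy and block Frank–Wolfe methods (Shalev-Shwartz et al., 2011; Allen-Zhu et al., 2017), charging one round per $r$ singular vectors | $\kappa+k\kappa/r$ |
| **Theorems 1 and 2 (upper and lower bound)** | $\sqrt\kappa+\min\{k\kappa,\sqrt{nk\kappa}\}/r$ |

Our contributions are as follows.

- We give an algorithm, built from MUD and AAD messages, that attains the last row for every $r$ and $k$.
- We prove a matching lower bound for all adaptive randomized protocols and all polynomial decompositions. It holds for exactly low-rank minimizers, identical clients and an uncompressed uplink.
- We introduce two tools for the lower bound. One is a martingale argument showing that each unit of progress on a random least-squares problem costs as many parameters as a dense matrix. The other hides a low-rank minimizer behind a dense one.

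## 2 Preliminaries

Let $W\in\mathbb R^{m\times n}$, $m\ge n$, be the update added to the frozen initial weights. Training starts at $W=0$ and solves

$$\min_W\ f(W)=\frac1N\sum_{i=1}^Nf_i(W),$$

where the differentiable loss $f_i$ belongs to client $i$. We use a restrictive model for the upper bound and a permissive one for the lower bound.

**Definition 1 (rank-$r$ protocol).** In round $t$, the server broadcasts the factors of an update $\Delta_t$ of rank at most $r$, and frozen factors $\tilde U\in\mathbb R^{m\times r}$, $\tilde V\in\mathbb R^{n\times r}$. It designates a point $W_t\in\operatorname{span}\{\Delta_1,\dots,\Delta_t\}$. Each client returns the value and gradient of
$$(U,V)\mapsto f_i(W_t+U\tilde V^\top+\tilde UV^\top)$$
at $U=0$, $V=0$. The server sees only the averages $f(W_t)$, $\nabla f(W_t)\tilde V$ and $\nabla f(W_t)^\top\tilde U$.

In our algorithm, $W_t$ is a combination of two matrices stored by each client. A round thus costs $O(mr)$ numbers per client in each direction.

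**Definition 2 ($(p,\delta)$-protocol).** A decomposition is a sequence of polynomial maps $\Phi_t:(\mathbb R^p)^t\to\mathbb R^{m\times n}$ of degree at most $\delta$. The maps may depend on a random seed, but not on $f$. In round $t$, the server chooses $\theta_t\in\mathbb R^p$ and sets $\Delta_t=\Phi_t(\theta_1,\dots,\theta_t)$. It chooses $W_t\in\operatorname{span}\{\Delta_1,\dots,\Delta_t\}$ and receives $f(W_t)$ and the entire matrix $\nabla f(W_t)$. After the last round it may output any matrix. All choices are arbitrary measurable functions of the seed and the past replies.

A rank-$r$ protocol is an $((m+n)r,2)$-protocol. BKD has degree 2, and the Hadamard decomposition of Hyeon-Woo et al. (2022) has degree 4. AAD with seeded frozen factors has degree 1. A tensor network has degree equal to its number of factors.

## 3 Methodology

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. In this section, $f$ and $W$ are rescaled so that $f$ is 1-smooth and has a minimizer with

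$$\|W^*\|_F^2\le k,\qquad \|W^*\|_*\le k.\tag{1}$$

### 3.1 Head–Tail Decomposition

Let $G$ be the averaged gradient at the current point. Since aggregation is exact, the server can run subspace iteration on $G$ by choosing the frozen factors. After logarithmically many rounds it has an orthogonal projector $P$ of rank at most $r$. With high probability, the head $H=GP$ and the tail $E=G-H$ satisfy

$$\|E\|\le 2\|H\|_F/\sqrt r.\tag{2}$$

A step along the head decreases the loss by $\frac12\|H\|_F^2$. By (2), this decrease can pay for an error in the tail. When $n>k\kappa$, we drop the tail. Otherwise we estimate it without bias from a random set of its columns.

### 3.2 Rational Spectral Filter

Column sampling creates noise of large Frobenius norm. Over many iterations, this noise spreads over many small singular values, so it can be filtered out. Singular value thresholding would do this, but a low-rank change of its input can cause a full-rank change of its output. We use a rational filter instead. Let

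$$q=\lceil\log_2(m+n)\rceil,\quad \psi(x)=\frac{x^{2q+1}}{1+x^{2q}},\quad \varphi(x)=\int_0^x\psi,\quad \Psi(\Theta)=\sum_{i=1}^n\varphi(\sigma_i(\Theta)).$$

The filter is

$$\nabla\Psi(\Theta)=\Theta\big(I-(I+(\Theta^\top\Theta)^q)^{-1}\big).\tag{3}$$

It nearly removes singular values below $1/2$ and nearly preserves those above $2$. A rank-$\rho$ change of $\Theta$ changes (3) by a matrix of rank at most $3q\rho$.

### 3.3 The Algorithm

Let $C_0=2\cdot10^6$, and let $T$ be the least positive integer with $T^2\ge1280\,\Gamma\kappa$, where

$$\Gamma=\begin{cases}C_0q^2(1+nk/r^2)&\text{if }n\le k\kappa,\\ C_0q^2(1+kT/r)&\text{if }n>k\kappa.\end{cases}$$

Set $a_t=t/(8\Gamma)$, $A_t=a_1+\dots+a_t$ and $Y_0=Z_0=\Theta_0=0$. For iterations $t=1,\dots,T$:

1. Set $W_t=(A_{t-1}Y_{t-1}+a_tZ_{t-1})/A_t$, and write $G_t=\nabla f(W_t)$.
2. Compute the head $H_t$ of $G_t$ by Lemma 1, with failure probability $1/(20T)$. Write $E_t=G_t-H_t$ and $h_t=a_t\|H_t\|_F$.
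3. Let $c_t=\max\{r,\lceil32qnh_t/\sqrt r\rceil\}$. If $n\le k\kappa$ and $c_t\le n$, draw the projector $\Pi_t$ onto a uniformly random set of $c_t$ coordinates and set $\hat E_t=(n/c_t)E_t\Pi_t$. Otherwise set $\hat E_t=0$.
4. Set $Y_t=W_t-H_t$, $\ \Theta_t=\Theta_{t-1}-a_t(H_t+\hat E_t)$ and $Z_t=\nabla\Psi(\Theta_t)$.
5. Broadcast $H_t$ and $Z_t-Z_{t-1}$ in pieces of rank at most $r$.

The output is $Y_T$. Clients store $Y_t$ and $Z_t$, and only the server applies the filter.

## 4 Convergence Analysis

**Notations.** Smoothness and strong convexity refer to the Frobenius norm. The letters $c,C$ denote positive absolute constants. For integers $1\le k,r\le n\le m$ and $\kappa\ge1$, let

$$R^\star=\sqrt\kappa+\frac{\min\{k\kappa,\sqrt{nk\kappa}\}}{r}=\sqrt\kappa\Big(1+\frac{r^\star}{r}\Big).$$

**Assumption 1.** The average $f$ is convex and $L$-smooth. It has a minimizer with $\|W^*\|_F\le D$ and $\|W^*\|_*\le\sqrt kD$.

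**Assumption 2.** The average $f$ is $L$-smooth and $(L/\kappa)$-strongly convex. Its minimizer has $\|W^*\|_F\le D$ and $\operatorname{rank}W^*\le k$.

Assumption 2 implies Assumption 1. Neither limits the heterogeneity of the clients. Protocols are given $L,D,k,\kappa$.

**Theorem 1 (upper bound).** *Under Assumption 1, the algorithm of Section 3 is a rank-$r$ protocol. With probability at least $0.9$, it outputs $\hat W$ with*
$$f(\hat W)-f(W^*)\le LD^2/\kappa\tag{4}$$
*within $O(R^\star\log^3(2m\kappa))$ rounds.*

**Corollary 1 (linear convergence).** *Under Assumption 2, for every integer $J\ge1$, a rank-$r$ protocol achieves $\|\hat W-W^*\|_F\le2^{-J}D$ with probability at least $0.9$ in $O(R^\star J\log(2J)\log^3(2m\kappa))$ rounds.*

**Theorem 2 (lower bound).** *There are absolute constants $c,C>0$ such that the following holds for $n\ge3$, $C\le\kappa\le c(n/\ln n)^2$, $p\ge m$ and $\delta\ge1$. Suppose that an $R$-round $(p,\delta)$-protocol achieves (4) with probability at least $1/2$ for every $f$ satisfying Assumption 2. Then*
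$$R\ge c\left(\sqrt\kappa+\frac{m\,\min\{k\kappa,\sqrt{nk\kappa}\}}{p\ln(2\delta)}\right).$$
*In particular, rank-$r$ protocols need $\Omega(R^\star)$ rounds.*

The proofs are in Appendices A and B. The remarks below ignore logarithms and concern the range of Theorem 2.

**Remark 1 (the square-root law).** Let $\kappa\ge n/k$. Every rank $r\le\sqrt{nk}$ then gives the same optimal total of $m\sqrt{nk\kappa}$ numbers per client. Uncompressed acceleration uses $mn\sqrt\kappa$. The saving is $\sqrt{n/k}$, and at $r=\sqrt{nk}$ it costs no extra rounds.

**Remark 2 (higher-rank decompositions).** No bounded-degree decomposition with $(m+n)r$ parameters has a better worst-case rate than $UV^\top$. This includes $k=n$, where the minimizer is unrestricted. An advantage of BKD must therefore come from additional structure in the problem. For example, a sum of $k$ Kronecker products of fixed shapes has rank at most $k$ after a permutation of entries (Van Loan and Pitsianis, 1993). Both theorems apply to such targets, in the permuted dimensions, with Kronecker messages.

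**Remark 3 (scope).** Theorem 1 uses exact gradients and full participation. Theorem 2 counts each evaluation at a new decomposed update as a round. For methods with local steps, it therefore bounds the number of gradient evaluations, and not the number of synchronizations. The constants are not optimized, and we make no empirical claims.

## 5 Related Work

### 5.1 Low-Rank Decomposition

Greedy and Frank–Wolfe methods reach accuracy (4) with about $k\kappa$ singular vector computations (Shalev-Shwartz et al., 2011; Allen-Zhu et al., 2017). Garber (2025) refines rates of this type for sparse and low-rank updates. Random block and subspace methods are accelerated but do not exploit the rank of the solution (Nesterov, 2012; Omiya et al., 2026).

The closest precedent for Theorem 1 is the directional derivative method of Dvurechensky et al. (2021). It couples a Euclidean gradient step with an $\ell_1$ mirror step and gains the square root of the dimension for sparse vectors. We take this idea from them, in the linear coupling form of Allen-Zhu and Orecchia (2017). Their analysis needs dense random directions, whose dual norm is small. That is unavailable here. An unbiased rank-$r$ estimate of a matrix with $n$ unit singular values has expected spectral norm at least $n/r$, which cancels the gain. Lemma 2(d) uses the matrix variance instead.

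Other ingredients also have precedents. Power iteration through exact averages is used in PowerSGD (Vogels et al., 2019), and column sampling by Avron et al. (2012). An exact head with a sampled tail appears in Horváth and Richtárik (2021) and Meyer et al. (2021). Our filter is a rational substitute for the thresholding map of Cai et al. (2010). That rational functions preserve low-rank changes is due to Bernstein and Van Loan (2000).

### 5.2 Communication-Efficient Federated Learning

The lower bounds of He et al. (2023) and Tyurin (2025) fix the compressor to be random sparsification. They do not limit a decomposition fitted to the observed gradients. Korhonen and Alistarh (2021) allow arbitrary messages, but their bound does not grow polynomially with $\kappa$. Peng et al. (2026) bound the progress of rank-limited updates in one round.

For unrestricted matrix–vector queries, the $\sqrt\kappa$ term is known (Braverman et al., 2020; Dereziński et al., 2026). We use the Gaussian conditioning technique of that literature. Meyer et al. (2025) study Kronecker-structured queries for other problems in linear algebra. Lemma 3 combines Warren (1968) with the packing argument of Dudley (1978). Lemma 5 uses conjugation as in smooth convex interpolation (Taylor et al., 2017), and serves a purpose similar to the wall function of Bubeck et al. (2019).

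## 6 Conclusion

We determined, up to logarithms, how many rounds of decomposed updates are needed to learn a low-rank update of a smooth strongly convex loss. The critical rank is $\min\{k\sqrt\kappa,\sqrt{nk}\}$. It is attained by exactly aggregated low-rank messages, and no bounded-degree decomposition improves on it. The corresponding trade-offs with gradient noise and with free local steps remain open.

## A Proof of Theorem 1

### A.1 Problem Formulation

Rescale so that $L=1$ and $D=\sqrt k$. Then (1) holds, and the target accuracy is $k/\kappa$. Write $f^*=f(W^*)$ and
$$\mathcal B_\Theta(\Delta)=\Psi(\Theta+\Delta)-\Psi(\Theta)-\langle\nabla\Psi(\Theta),\Delta\rangle.$$

### A.2 Lemmas

The first lemma is a form of the standard analysis of subspace iteration (Halko et al., 2011).

**Lemma 1.** *Let $B=G^\top G$, let $\Omega\in\mathbb R^{n\times r}$ be standard Gaussian, and let $P$ be the orthogonal projector onto the range of $B^j\Omega$. If $j\ge1+3\log_2(2n/\eta)$, then (2) holds with probability at least $1-\eta$.*

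**Proof.** Work in an eigenbasis of $B$, and let $\lambda$ be its $r$-th largest eigenvalue. Subscripts 1 and 2 denote the top $r$ coordinates and the rest. Put $\chi=\|\Omega\|\|\Omega_1^{-1}\|$.

We have $\mathbb E\|\Omega\|_F^2\le n^2$. Each row of $\Omega_1^{-1}$ has norm distributed as $1/|g|$, with $g$ standard normal. So, with probability at least $1-\eta$,
$$\chi\le n\sqrt{2/\eta}\cdot 2n^{3/2}/\eta\le(2n/\eta)^3,$$
and then $1+\chi\le2^j$.

Let $x$ be a unit vector with $Px=0$, and let $y=B^jx$. Then $\Omega^\top y=0$, so $\|y_1\|\le\chi\|y_2\|$. Also $\|y_2\|\le\lambda^j$. Jensen's inequality gives $\|Gx\|^2\le\|y\|^{1/j}\le2\lambda$. Hence $\|E\|^2\le2\lambda$, which settles the case $\lambda=0$.

If $\lambda>0$, then $P$ has rank $r$. For a unit vector $x$ in the range of $\Omega$, the vector $y=B^jx$ has $\|y\|\ge\lambda^j/\chi$. Jensen's inequality gives
$$\frac{\|Gy\|^2}{\|y\|^2}=\frac{x^\top B^{2j+1}x}{x^\top B^{2j}x}\ge\|y\|^{1/j}\ge\lambda/2.$$
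Thus $\|H\|_F^2\ge r\lambda/2$, and (2) follows. ∎

**Lemma 2.** *The function $\Psi$ is convex and has the following properties.*

(a) $\operatorname{rank}(\nabla\Psi(\Theta+\Delta)-\nabla\Psi(\Theta))\le3q\operatorname{rank}\Delta$.

(b) $\|\nabla\Psi(\Theta)\|_*\le8q\Psi(\Theta)+1$ *and* $\langle\Theta,W^*\rangle\le\frac12\Psi(\Theta)+2k$.

(c) $\mathcal B_\Theta(\Delta)\le\frac{3q}2\|\Delta\|_F^2$.

(d) *If $\Delta$ is random, $\|\Delta\|\le1/(8q)$, $\mathbb E\Delta\Delta^\top\preceq vI$ and $\mathbb E\Delta^\top\Delta\preceq vI$, then*
$$\mathbb E\,\mathcal B_\Theta(\Delta)\le160q^2v(\Psi(\Theta)+1).$$

**Proof.** (a) Let $K=I+(\Theta^\top\Theta)^q$, and define $K'$ likewise from $\Theta+\Delta$. Replacing the $2q$ factors one at a time gives $\operatorname{rank}(K'-K)\le2q\operatorname{rank}\Delta$. Now use (3) and $K'^{-1}-K^{-1}=K'^{-1}(K-K')K^{-1}$.

(b) Let $w_0(x)=x^{2q}/(1+x^{2q})$. Bounding the denominator in the integral for $\varphi$ gives $\varphi(x)\ge x^2w_0(x)/(4q)$. Treating $|x|\ge1/2$ and $|x|<1/2$ separately, we get
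$$|\psi|\le8q\varphi+4^{-q},\qquad w_0\le16q\varphi+4^{-q}.\tag{5}$$
Since $4^{-q}\le(m+n)^{-2}$, the first claim follows.

For $x\ge0$ we have $\psi(x)\ge(x-1)_+$, so $\varphi(x)\ge\frac12(x-1)_+^2$. Thus $\Theta=\Theta'+\Theta''$ with $\|\Theta'\|\le1$ and $\|\Theta''\|_F^2\le2\Psi(\Theta)$. By (1),
$$\langle\Theta,W^*\rangle\le k+\sqrt{2k\Psi(\Theta)}\le2k+\tfrac12\Psi(\Theta).$$

(c) Define
$$X=\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix},\qquad S=\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix},\qquad X_s=X+sS.$$
Then $\Psi(\Theta+s\Delta)=\frac12\operatorname{tr}\varphi(X_s)$.

We use the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3). For a $C^1$ function $u$, in an eigenbasis $(e_i)$ of $X_s$ with eigenvalues $\lambda_i$, the derivative of $u(X_s)$ has entries $u[\lambda_i,\lambda_j]S_{ij}$. Here $u[\cdot,\cdot]$ is the divided difference. Hence
$$\frac{d^2}{ds^2}\Psi(\Theta+s\Delta)=\frac12\sum_{i,j}\psi[\lambda_i,\lambda_j]S_{ij}^2.\tag{6}$$
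Since $0\le\psi'\le3qw_0\le3q$, this proves convexity and (c).

(d) Let $w=w_0+4^{-q}$. The same two cases as in (5) give $|w'|\le4qw$. The function $w$ increases with $|x|$, so its maximum on an interval is at an endpoint. Therefore
$$\psi[a,b]\le3q(w(a)+w(b)),\qquad |w[a,b]|\le4q(w(a)+w(b)).$$
Put $g(s)=\operatorname{tr}(w(X_s)S^2)=\sum_iw(\lambda_i)\|Se_i\|^2$. Then (6) is at most $3q\,g(s)$. By Cauchy–Schwarz,
$$|g'(s)|=\Big|\sum_{i,j}w[\lambda_i,\lambda_j]S_{ij}(S^2)_{ij}\Big|\le8q\sum_iw(\lambda_i)\|Se_i\|\|S^2e_i\|\le8q\|\Delta\|g(s)\le g(s).$$
So $g(s)\le e\,g(0)$ on $[0,1]$, and $\mathcal B_\Theta(\Delta)\le5q\operatorname{tr}(w(X)S^2)$. Finally, $\mathbb ES^2\preceq vI$, and (5) gives $\operatorname{tr}w(X)\le32q\Psi(\Theta)+1$. ∎

### A.3 Proof of Theorem 1

**Potential.** Define
$$\mathcal L_t=A_t(f(Y_t)-f^*)+\Psi(\Theta_t)-\langle\Theta_t,W^*\rangle+3k.$$
Lemma 2(b) gives
$$\mathcal L_t\ge A_t(f(Y_t)-f^*)+\tfrac12\Psi(\Theta_t)+k,\qquad\|Z_t-W^*\|_*\le16q\mathcal L_t.\tag{7}$$

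**One iteration.** Since $\langle G_t,H_t\rangle=\|H_t\|_F^2$, smoothness gives $f(Y_t)\le f(W_t)-\frac12\|H_t\|_F^2$. Also $A_t/(2a_t^2)\ge2\Gamma$. Apply convexity at $W_t$ to the points $Y_{t-1}$ and $W^*$, with weights $A_{t-1}$ and $a_t$. This yields
$$A_t(f(Y_t)-f^*)\le A_{t-1}(f(Y_{t-1})-f^*)+a_t\langle G_t,Z_{t-1}-W^*\rangle-2\Gamma h_t^2.$$
Write $\mathcal B=\mathcal B_{\Theta_{t-1}}$. By convexity and Lemma 2(c),
$$\mathcal B(-a_tH_t-a_t\hat E_t)\le3qh_t^2+\tfrac12\mathcal B(-2a_t\hat E_t).$$
Together these give
$$\mathcal L_t\le\mathcal L_{t-1}-(2\Gamma-3q)h_t^2+\rho_t,\qquad \rho_t=a_t\langle E_t-\hat E_t,Z_{t-1}-W^*\rangle+\tfrac12\mathcal B(-2a_t\hat E_t).$$

Condition on everything before the column sample of iteration $t$. Suppose that $\mathcal L_{t-1}\le80k$ and that (2) holds, so that $a_t\|E_t\|\le2h_t/\sqrt r$.

*If the tail is sampled,* then $\mathbb E\hat E_t=E_t$. The matrix $\Delta=-2a_t\hat E_t$ has $\|\Delta\|\le1/(8q)$ by the choice of $c_t$. Moreover,
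$$\mathbb E\Delta\Delta^\top=\frac{4na_t^2}{c_t}E_tE_t^\top,\qquad \Delta^\top\Delta\preceq\frac{4n^2a_t^2}{c_t^2}\|E_t\|^2\,\Pi_t.$$
So Lemma 2(d) applies with $v=16nh_t^2/r^2$. By (7), $\Psi(\Theta_{t-1})+1\le160k$. Hence
$$\mathbb E\rho_t\le204800\,q^2nkh_t^2/r^2.$$

*If the tail is dropped,* then (7) gives $\rho_t\le2560\,qkh_t/\sqrt r$. When $n\le k\kappa$, dropping implies $32qh_t/\sqrt r>1$, so
$$\rho_t\le81920\,q^2kh_t^2/r\le81920\,q^2nkh_t^2/r^2.$$
When $n>k\kappa$, the AM–GM inequality gives
$$\rho_t\le k/T+1280^2q^2kTh_t^2/r.$$

In every case, the choice of $\Gamma$ yields
$$\mathbb E[\mathcal L_t+\Gamma h_t^2]\le\mathcal L_{t-1}+k/T.\tag{8}$$

**Accuracy.** Consider the process
$$\mathcal L_t+\Gamma\sum_{s\le t}h_s^2+k(1-t/T).$$
Freeze it once it exceeds $80k$. If (2) fails in some iteration, freeze it at its previous value. By (8), the result is a nonnegative supermartingale that starts at $4k$. It exceeds $80k$ with probability at most $1/20$. Also, (2) fails in some iteration with probability at most $1/20$. Outside these two events,
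$$f(Y_T)-f^*\le\frac{80k}{A_T}\le\frac{1280\,k\Gamma}{T^2}\le\frac k\kappa,\qquad\sum_th_t^2\le\frac{80k}\Gamma.$$

**Rounds.** The definition of $T$ gives $T=O(q^2R^\star)$. Step 2 takes $O(\log(2nT))$ rounds per iteration. By Lemma 2(a), Steps 3 and 5 take $O(q)$ rounds if the tail is dropped, and $O(qc_t/r)$ if it is sampled.

Sampling occurs only when $n\le k\kappa$. In that case $T\ge\sqrt{nk\kappa}/r\ge n/r$, and Cauchy–Schwarz gives
$$\sum_t\frac{c_t}r\le2T+\frac{32qn}{r^{3/2}}\sqrt{\frac{80kT}\Gamma}\le2T+\sqrt{Tn/r}\le3T.$$
The total is $O(T\log(2mT))=O(R^\star\log^3(2m\kappa))$. The server stops if this budget is exceeded. ∎

### A.4 Proof of Corollary 1

Suppose that $W^0$ has rank at most $k$ and $\|W^0-W^*\|_F\le D'$. Initially $W^0=0$ and $D'=D$. Apply Theorem 1 to $f(W^0+\cdot)$ with parameters $D'$, $\min\{2k,n\}$ and $32\kappa$. Repeat it $O(\log 2J)$ times and keep the output of least loss.

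With probability at least $1-0.1/J$, strong convexity places this output within $D'/4$ of $W^*$. Its best rank-$k$ approximation is then within $D'/2$ of $W^*$. Broadcast that approximation in $\lceil k/r\rceil=O(R^\star)$ rounds and use it as the next $W^0$. After $J$ stages the claim follows. ∎

## B Proof of Theorem 2

### B.1 Problem Formulation

All clients have the same loss. Let $k\le n'\le n$ and $d=mn'$, and let $\pi(W)\in\mathbb R^d$ list the entries in the first $n'$ columns of $W$. For a parameter $\ell$, put $h=\lceil d/\ell\rceil+1$. Let $A\in\mathbb R^{(d-h)\times d}$ have independent $N(0,1/d)$ entries, and fix a unit vector $b$. Define
$$Q(W)=\tfrac12\|A\pi(W)-b\|^2+\frac1{2\ell^2}\|W\|_F^2.$$
Let $M$ be its minimizer, and let $\bar Q=Q-Q(M)$.

We first show that $Q$ is hard for every decomposition. We then replace $Q$ by a function that has a rank-$k$ minimizer and gives the protocol the same replies. We denote the output of the protocol by $W_{R+1}$ and set $\Delta_{R+1}=W_{R+1}$.

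### B.2 Lemmas

**Lemma 3.** *The unit vectors in the image of a polynomial map of degree at most $\delta$ in $a$ variables have a $1/2$-net $\mathcal N$, consisting of unit vectors, with $\ln|\mathcal N|\le Ca\ln(2\delta)$.*

**Proof.** Take a maximal $1/2$-separated subset, of size $K$. A random hyperplane through the origin separates two of its points with probability at least $1/(2\pi)$. By a union bound, some $u=a+\lceil4\pi\ln K\rceil$ hyperplanes separate all pairs and contain none of the points. This gives $u$ polynomials of degree at most $\delta$ with at least $K$ sign patterns in $\{\pm1\}^u$.

Warren (1968) proved that, for $u\ge a$, there are at most $(4e\delta u/a)^a$ such patterns. So $y=(\ln K)/a$ satisfies $y\le\ln(4e\delta(4\pi y+2))$. This implies $y\le C\ln(2\delta)$. ∎

**Lemma 4.** *There are absolute constants $\ell_0$ and $c_0\le1/2$ with the following property. Let $\ell_0\le\ell\le d/\ell_0$, and run an $R$-round $(p,\delta)$-protocol on $Q$. Suppose that either*

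(i) $R\le c_0\ell$, *or*

(ii) $p\ge\ell$ *and* $Rp\ln(2\delta)\le c_0d\ell$.

*Then, with probability at least $0.9$, $\|A\pi(W_t)-b\|^2\ge200/\ell$ for all $t\le R+1$.*

**Proof.** Fix the seed. For $\ell_0$ large and $c_0$ small, both cases give $h+R+3\le d/2$ and $h+2\le2d/\ell$.

*Step 1: revealing the matrix.* Let
$$S_t=\operatorname{span}\{\pi(\Delta_1),\dots,\pi(\Delta_t)\},\qquad \mathcal Y_t=\operatorname{span}(b,AS_t).$$
Let $\mathcal F_t$ record the history through round $t$, the restriction of $A$ to $S_t$, and the restriction of $A^\top$ to $\mathcal Y_t$. These restrictions determine the replies, so $\Delta_{t+1}$ is $\mathcal F_t$-measurable.

Given $\mathcal F_t$, the block of $A$ from $S_t^\perp$ to $\mathcal Y_t^\perp$ has independent $N(0,1/d)$ entries in orthonormal bases. This follows by induction from rotation invariance, because each step reveals one column and then one row of the remaining block.

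Explicitly, suppose that $S_t\ne S_{t-1}$. Let $j=\dim S_t$, and let $e_t$ be a unit vector in $S_t\cap S_{t-1}^\perp$. Write the component of $Ae_t$ orthogonal to $\mathcal Y_{t-1}$ as $\alpha_tu_t$, with $\|u_t\|=1$ and $\alpha_t>0$. Then
$$A^\top u_t=\alpha_te_t+g_t.$$
Given $\mathcal F_{t-1}$, we have $d\alpha_t^2\sim\chi^2_{d-h-j}$. The vector $g_t$ is an independent centered Gaussian on $S_t^\perp$ with variance $1/d$ per coordinate.

*Step 2: a dual certificate.* Set $y_0=b$, and define
$$v_t=A^\top y_t,\qquad z_t=-\langle v_{t-1},e_t\rangle/\alpha_t,\qquad y_t=y_{t-1}+z_tu_t.$$
If $S_t=S_{t-1}$, set $z_t=0$ and $e_t=g_t=0$, and leave $y_t$ unchanged. By induction, $v_t\perp S_t$ and
$$v_t=v_{t-1}-\langle v_{t-1},e_t\rangle e_t+z_tg_t.\tag{9}$$
Also $\langle y_t,b\rangle=1$ and $\|y_t\|^2=1+\sum_{i\le t}z_i^2$. For $x\in S_t$ we get $\langle y_t,b-Ax\rangle=1$, so $\|Ax-b\|\ge1/\|y_t\|$. It therefore suffices to prove
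$$\Pr(\|y_{R+1}\|^2>\ell/200)\le0.1.\tag{10}$$

Since $\mathbb E[1/\chi_a^2]=1/(a-2)$,
$$\zeta_t:=\mathbb E[z_t^2\mid\mathcal F_{t-1}]=\frac{d\,\langle v_{t-1},e_t\rangle^2}{d-h-j-2}\le2\|v_{t-1}\|^2.\tag{11}$$
By (9),
$$\mathbb E\big[\|v_t\|^2-\|v_{t-1}\|^2\mid\mathcal F_{t-1}\big]=\frac{d-j}d\zeta_t-\frac{d-h-j-2}d\zeta_t\le\frac{2\zeta_t}\ell.\tag{12}$$

In case (i), these give $\mathbb E\|v_t\|^2\le(1+4/\ell)^t\le3$ for $t\le R$. Hence $\mathbb E\|y_{R+1}\|^2\le7+6R$, and Markov's inequality proves (10). From now on we assume (ii) and $R\ge1$.

*Step 3: epochs.* Let $\Lambda=10^5$ and $s=\lfloor\ell/\Lambda^2\rfloor$, taking $\ell_0\ge\Lambda^2$. Put $\sigma_t=\zeta_1+\dots+\zeta_t$. Set $\nu_0=0$. For $1\le i\le s$, let $\nu_i$ be the first $t\ge0$ such that
$$t=R,\qquad\text{or}\qquad\|v_t\|^2>100,\qquad\text{or}\qquad\sigma_{t+1}>i\Lambda.$$
These are stopping times, because $\sigma_{t+1}$ is $\mathcal F_t$-measurable. Write $\nu=\nu_s$. We have $\sigma_{\nu_i}\le i\Lambda\le\ell/\Lambda$. Optional stopping in (12) gives
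$$\mathbb E\|v_{\nu_i}\|^2\le2.\tag{13}$$
If $\nu_i>\nu_{i-1}$, then (11) gives $\sigma_{\nu_{i-1}}\ge(i-1)\Lambda-200$. Hence $\sigma_{\nu_i}-\sigma_{\nu_{i-1}}\le2\Lambda$ for every $i$.

Let $\Xi\in\mathbb R^{d\times s}$ have columns $\xi_i=\sum_{\nu_{i-1}<t\le\nu_i}z_tg_t$. Orthogonality of martingale increments gives
$$\mathbb E\|\Xi\|_F^2\ge\tfrac12\mathbb E\sigma_\nu.\tag{14}$$
By (9), $\xi_i-(v_{\nu_i}-v_{\nu_{i-1}})\in S_R$. Let $P$ be the projector onto $S_R$. Then (13) gives
$$\mathbb E\|(I-P)\Xi\|_F^2\le8s.\tag{15}$$
Thus each completed epoch places a long random vector close to $S_R$. We next show that the protocol has too few parameters to do this $s$ times.

*Step 4: counting parameters.* Let $\Xi'$ be obtained from $\Xi$ by omitting the terms with $\alpha_t^2<1/4$. Weighting the $\chi_a^2$ density by $1/x$ and normalizing gives the $\chi^2_{a-2}$ density. So, by Chebyshev's inequality,
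$$\mathbb E[z_t^2\mathbf 1\{\alpha_t^2<1/4\}\mid\mathcal F_{t-1}]=\zeta_t\Pr(\chi^2_{d-h-j-2}<d/4)\le16\zeta_t/d.$$
Therefore
$$\mathbb E\|\Xi-\Xi'\|_F^2\le16s\Lambda/d\le s.\tag{16}$$

Every retained term has $z_t^2\le4\zeta_t$. Fix $X\in\mathbb R^{d\times s}$ with $\|X\|_F=1$. Given $\mathcal F_{t-1}$ and $\alpha_t$, the $t$-th increment of $\langle X,\Xi'\rangle$ is centered Gaussian. The conditional variances sum to at most $8\Lambda/d$. Hence, for all real $\lambda$,
$$\mathbb Ee^{\lambda\langle X,\Xi'\rangle}\le e^{4\Lambda\lambda^2/d}.\tag{17}$$

Every $d\times s$ matrix with columns in $S_R$ has the form
$$\big[\pi\Phi_1(\theta_1),\dots,\pi\Phi_R(\theta_1,\dots,\theta_R)\big]\,K,\qquad K\in\mathbb R^{R\times s}.$$
This is one polynomial map, independent of $A$, of degree at most $\delta+1$ in $R(p+s)\le2Rp$ variables. Let $\mathcal N$ be its net from Lemma 3. By (17) and the maximal inequality for sub-Gaussian variables,
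$$\mathbb E\max_{X\in\mathcal N}\langle X,\Xi'\rangle^2\le C\Lambda Rp\ln(2\delta)/d\le C\Lambda c_0\ell.\tag{18}$$

If $P\Xi\neq0$, approximating $P\Xi/\|P\Xi\|_F$ by a net point gives
$$\|P\Xi\|_F\le\max_{X\in\mathcal N}|\langle X,\Xi\rangle|+\tfrac12\|\Xi\|_F.$$
Consequently, in all cases,
$$\tfrac12\|\Xi\|_F\le\max_{X\in\mathcal N}|\langle X,\Xi'\rangle|+\|\Xi-\Xi'\|_F+\|(I-P)\Xi\|_F.$$
Square this and use (14), (15), (16) and (18). We obtain
$$\mathbb E\sigma_\nu\le216s+C\Lambda c_0\ell.$$

*Step 5: conclusion.* If $\nu<R$ and $\|v_\nu\|^2\le100$, then $\sigma_\nu>s\Lambda-200\ge s\Lambda/2$. By (13) and Markov's inequality,
$$\Pr(\nu<R)\le0.02+432/\Lambda+Cc_0\ell/s.$$
Since $\ell/s\le2\Lambda^2$, this is at most $0.05$ for small $c_0$. Finally, (11) gives
$$\mathbb E\big[\|y_{R+1}\|^2\mathbf 1\{\nu=R\}\big]\le1+\mathbb E\sigma_\nu+2\mathbb E\|v_\nu\|^2\le5+\ell/\Lambda.$$
Markov's inequality now proves (10). ∎

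The next lemma moves the minimizer of a quadratic while keeping its values and gradients on a prescribed region.

**Lemma 5.** *Let $Q$ be a quadratic with $32\mu I\preceq\nabla^2Q\preceq10I$, $\mu>0$, and minimizer $M$. For every $W^*$ there is a $\mu$-strongly convex, 100-smooth function $f$ minimized at $W^*$, with the following property. The value and gradient of $f$ equal those of $Q$ at every $W$ satisfying*
$$\bar Q(W)\ge16\mu\|W^*-M\|_F^2,\qquad\langle\nabla Q(W),W^*-M\rangle\le\tfrac12\bar Q(W).\tag{19}$$

**Proof.** Put $\varepsilon=\mu\|W^*-M\|_F^2$. For every $W$,
$$\tfrac\mu2\|W-W^*\|_F^2\le\mu\|W-M\|_F^2+\varepsilon\le\bar Q(W)/16+\varepsilon.\tag{20}$$
Define
$$\phi_1=\bar Q-\tfrac\mu2\|\cdot-W^*\|_F^2,\qquad\phi_2=\tfrac{99}2\|\cdot-W^*\|_F^2-\varepsilon.$$
Both functions are convex, 99-smooth and at least $-\varepsilon$. Let $F$ be the supremum of their common affine minorants. In terms of convex conjugates, $F=(\max\{\phi_1^*,\phi_2^*\})^*$. The maximum is $(1/99)$-strongly convex, so $F$ is convex and 99-smooth. Also $-\varepsilon\le F\le\phi_2$, so $W^*$ minimizes $F$. Since $\mu<1$, the function
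$$f=Q(M)+F+\tfrac\mu2\|\cdot-W^*\|_F^2$$
has the required regularity and minimizer.

Let $W$ satisfy (19), and write $\beta=\bar Q(W)$ and $G=\nabla Q(W)$. By (20), $\frac\mu2\|W-W^*\|_F^2\le\beta/8$. Since $\|G\|_F^2\le20\beta$, we get $\|\nabla\phi_1(W)\|_F^2\le41\beta$.

Let $\lambda$ be the affine function tangent to $\phi_1$ at $W$. Using $\langle G,W-M\rangle=2\beta$,
$$\lambda(W^*)=-\beta+\langle G,W^*-M\rangle+\tfrac\mu2\|W-W^*\|_F^2\le-\tfrac38\beta.$$
Hence
$$\sup(\lambda-\phi_2)=\lambda(W^*)+\frac{\|\nabla\phi_1(W)\|_F^2}{198}+\varepsilon\le\Big(-\frac38+\frac{41}{198}+\frac1{16}\Big)\beta\le0.$$
So $\lambda\le F\le\phi_1$, with equality at $W$. Thus $F$ and $\phi_1$ have the same value and gradient there. ∎

### B.3 Proof of Theorem 2

It suffices to prove each of the two terms separately. For a value of $n'\in[k,n]$ chosen below, set
$$\ell=\frac1{200}\sqrt{\frac{k\kappa}{n'}},\qquad L=100,\qquad\mu=\frac{100}\kappa,\qquad D^2=\frac{300\,\ell n'}k.$$
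General $L$ and $D$ follow by rescaling. These choices give
$$32\mu\le\ell^{-2},\qquad LD^2/\kappa=\mu D^2=\frac3{4\ell}.\tag{21}$$
For suitable constants in the theorem, $n$ is large and $\ell\le\sqrt\kappa\le\sqrt c\,n\le\min\{p,d/\ell_0\}$. Both choices of $n'$ below give $\ell\ge\ell_0$.

**The dense problem.** The inverse Wishart mean gives $\mathbb E\|A^+b\|^2=d/(h-1)\le\ell$. Comparing $M$ with the exact solution $A^+b$ gives
$$\frac{\|M\|_F^2}{2\ell^2}\le Q(M)\le\frac{\|A^+b\|^2}{2\ell^2}.$$
The matrix $M$ vanishes outside its first $n'$ columns. By rotation invariance, its direction in that block is uniform, that is, distributed as a normalized Gaussian $m\times n'$ matrix. Markov's inequality and standard Gaussian norm bounds (Vershynin, 2018) show that, with probability at least $0.97$,
$$\|A\|\le3,\qquad\|M\|_F^2\le100\ell,\qquad Q(M)\le50/\ell,\qquad\|M\|\le C\sqrt{\ell/n'}.\tag{22}$$
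In particular $32\mu I\preceq\nabla^2Q\preceq10I$. If (22) and the conclusion of Lemma 4 hold, the run on $Q$ satisfies
$$\bar Q(W_t)\ge50/\ell\qquad\text{for all }t\le R+1.\tag{23}$$

**The first term.** Take $n'=k$, and suppose that $R\le c_0\ell$. On the event (22), $Q$ itself satisfies Assumption 2. By Lemma 4(i), (21) and (23), with probability at least $0.87$ it is an admissible instance on which the protocol fails. Averaging over $A$ contradicts the success guarantee. Hence $R>c_0\sqrt\kappa/200$.

**The second term.** Take
$$n'=\min\{n,\lfloor k\kappa/(200\ell_0)^2\rfloor\},$$
which is at least $k$ because $\kappa\ge C$. Suppose that $Rp\ln(2\delta)\le c_0d\ell$. Then Lemma 4(ii) applies, and $R\le n'\ell$ because $p\ge m$.

Let $\Omega\in\mathbb R^{n\times k}$ be standard Gaussian in its first $n'$ rows and zero elsewhere, independent of $A$ and the seed. Define
$$W^*=\tfrac1kM\Omega\Omega^\top.$$
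This matrix has rank at most $k$, and
$$\mathbb E[W^*\mid A]=M,\qquad\mathbb E\|W^*\|_F^2=\frac{n'+k+1}k\,\mathbb E\|M\|_F^2\le\frac{D^2}{100}.$$
So $\|W^*\|_F\le D$ with probability at least $0.99$. Together with (22), this gives $\|W^*-M\|_F\le2D$. Then $16\mu\|W^*-M\|_F^2\le48/\ell$, and (23) implies the first condition in (19) at every $W_t$.

For the second condition, fix $A$ and the seed. The run on $Q$, with gradients $G_t=\nabla Q(W_t)$, does not depend on $\Omega$. The variable $\langle G_t,W^*-M\rangle$ is a centered quadratic form in the entries of $\Omega$. Its coefficient matrix has Frobenius norm at most $\|M\|\|G_t\|_F/\sqrt k$.

By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), such a form exceeds $Cu$ times that norm with probability at most $2e^{-u}$, for $u\ge1$. Take a union bound over $t\le R+1$, and use $\|G_t\|_F^2\le20\bar Q(W_t)$. When (22) and (23) hold, we get, with probability at least $0.99$,
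$$\langle G_t,W^*-M\rangle\le C\ln(R+2)\sqrt{\frac{\ell\,\bar Q(W_t)}{kn'}}\le\frac{C\ell\ln(R+2)}{\sqrt{kn'}}\,\bar Q(W_t)\quad\text{for all }t\le R+1.$$
The last coefficient is at most $1/2$ in both possible cases.

- If $n'=n$, then $R\le n^2$ and $\ell/\sqrt{kn'}=\sqrt\kappa/(200n)$. The upper bound on $\kappa$ suffices, once its constant is small enough.
- If $n'<n$, then $\ell\le2\ell_0$ and $R\le2\ell_0n'$. The lower bound on $\kappa$ makes $n'$ large enough.

Let $f$ be given by Lemma 5. It depends only on $A$ and $\Omega$. With probability at least $0.85$, it satisfies Assumption 2 and (19) holds at $W_1,\dots,W_{R+1}$. By induction on the rounds, the runs on $f$ and $Q$ then coincide. Since $f(W^*)\le Q(M)$,
$$f(W_{R+1})-f(W^*)\ge\bar Q(W_{R+1})\ge50/\ell>LD^2/\kappa.$$
Averaging over $(A,\Omega)$ gives a fixed admissible $f$ on which the protocol fails with probability at least $0.85$. This is a contradiction. Hence
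$$Rp\ln(2\delta)>c_0mn'\ell=\frac{c_0}{200}\,m\sqrt{n'k\kappa}\ge c\,m\min\{k\kappa,\sqrt{nk\kappa}\}.\qquad∎$$
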